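# POSTERIOR MOMENTS OF THE MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## A Derivation without Integral Transforms.

Abstract: Wolf and Wolpert found exact Bayes estimators for the mutual information of a finite joint distribution and for its square. The hard terms in the square involve overlapping sums of probabilities, which they evaluated by integral transforms and hypergeometric functions. This paper gives a short, self-contained proof of their theorem. Two overlapping sums are divided by the probability of their union, after which the calculation needs only Dirichlet moments and the Taylor series of $(1-x)\log(1-x)$. Every term is obtained in its original form, with two misprints corrected, and the assumption of integer parameters is removed.

## 1. BACKGROUND

Let $\mathbf p=(p_{ij})$ be an unknown probability distribution on the cells of a finite table, with row sums $p_{i\cdot}$ and column sums $p_{\cdot j}$. Independent samples from $\mathbf p$ yield counts $\mathbf n=(n_{ij})$. With $h(t)\equiv t\log t$ and $h(0)\equiv0$, the mutual information is

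$$M(\mathbf p)=\sum_{ij}h(p_{ij})-\sum_i h(p_{i\cdot})-\sum_j h(p_{\cdot j}).\tag{1}$$

A uniform prior leads to the Dirichlet posterior density

$$P(\mathbf p\mid\mathbf n)=\Gamma(\nu)\prod_{ij}\frac{p_{ij}^{\nu_{ij}-1}}{\Gamma(\nu_{ij})},\qquad \nu\equiv\sum_{ij}\nu_{ij},\tag{2}$$

on the simplex, where $\nu_{ij}=n_{ij}+1$. We allow arbitrary $\nu_{ij}>0$ and write $E$ for expectation under Eq. (2). The Bayes estimators for $M$ and $M^2$ under squared error are $E[M]$ and $E[M^2]$. Together they provide an estimate of $M$ with an error bar.

The evaluation of these two moments is the main result of Wolf and Wolpert [1, Thm. 17]; see [2] for the journal version. Their proof passes through Laplace convolutions and an inverse Mellin transform to a double hypergeometric series. The series is then continued analytically in two exponents and differentiated term by term at poles of its gamma factors.

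Hutter [3] and Hutter and Zaffalon [4] gave a short derivation of $E[M]$. They observe that their method extends to all but one of the terms of $E[M^2]$, and they refer to [2] for the remaining term, which couples a row with a column. Wolpert and DeDeo [5, Sec. 5] also obtain $E[M]$ quickly, and remark that the cross terms of $E[M^2]$ appear to need the original techniques. We know of no simpler published proof of the whole theorem.

The step that shortens the proof is to factor out the probability of the *union* of a row and a column. Inside that union their complements are disjoint, so an expansion in the complements contains no overlapping sums. Moreover, we expand $h$ itself, whose Taylor coefficients at 1 are absolutely summable. No series then has to be continued or differentiated.

The ingredients are classical. Theorem 1 is the standard gamma construction of the Dirichlet distribution, with its independence property [6, 7]. Theorem 2 produces logarithms by differentiating exponents, as in [1–4]. Termwise Dirichlet averaging of power series is basic to Carlson's theory [8]. Dickey, Jiang and Kadane [9] applied that theory to moments of subset sums, obtaining expansions and, for nested subsets, closed forms. Appendix E of [1] also suggests that binomial expansions could replace the transforms, although it uses them only to study convergence.

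Section 2 contains the complete proof, which does not rely on any of these references. Section 3 widens the range of the parameters and treats two other results of [1] in the same way. The misprints are discussed in App. A.

## 2. CALCULATION OF THE TWO MOMENTS

Section 2a identifies the integrals needed, and Sec. 2b fixes notation. The integrals are evaluated in Sec. 2c (Thms. 1–3) and assembled into the estimators in Sec. 2d (Thm. 4).

### 2a. THE INTEGRALS REQUIRED.

For a set $A$ of cells, put $p_A\equiv\sum_{c\in A}p_c$ and $\nu_A\equiv\sum_{c\in A}\nu_c$. By Eq. (1), it suffices to find $E[h(p_A)]$ and $E[h(p_A)h(p_B)]$ when each of $A$ and $B$ is a cell, a row or a column. Two such sets are disjoint, or one contains the other, or they are a row and a column.

### 2b. NOTATION.

Throughout, $A$ and $B$ are nonempty, $\alpha\equiv\nu_A$ and $\beta\equiv\nu_B$. Let $(z)_s\equiv\Gamma(z+s)/\Gamma(z)$. For integers $s\ge0$ this is the rising factorial, which is defined at $z=0$ as well. With $\psi\equiv\Gamma'/\Gamma$, let

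$$\Delta_1(z_1,z_2)\equiv\psi(z_1)-\psi(z_2),\qquad \Delta_2(z_1,z_2)\equiv\psi'(z_1)-\psi'(z_2).$$

Multiplying the series for $\log(1-x)$ by $1-x$ gives

$$h(1-x)=\sum_{r\ge1}q_rx^r,\qquad q_1\equiv-1,\qquad q_r\equiv\frac1{r(r-1)}\quad(r\ge2).\tag{3}$$

Since $\sum_r|q_r|=2$, this series converges absolutely and uniformly on $[0,1]$.

### 2c. INTEGRALS OF DISJOINT AND OVERLAPPING SUMS.

**Theorem 1.**

(1.1) For a nonempty set $U$, the vector $(p_c/p_U)_{c\in U}$ is Dirichlet with parameters $(\nu_c)_{c\in U}$, and is independent of $p_U$.

(1.2) If $A_1,\dots,A_m$ are disjoint and nonempty, and $\mathrm{Re}(\nu_{A_k}+s_k)>0$ for all $k$, then

$$E\Big[\prod_k p_{A_k}^{s_k}\Big]=\frac{\prod_k(\nu_{A_k})_{s_k}}{(\nu)_{s_1+\dots+s_m}}.$$

Empty sets may be included if their exponents are nonnegative integers, with $0^0=1$.

*Proof:* Take independent variables $g_c>0$ with densities $g_c^{\nu_c-1}e^{-g_c}/\Gamma(\nu_c)$. Put $g_U\equiv\sum_{c\in U}g_c$, and substitute $g_c=g_Uz_c$ for $c\in U$. The Jacobian is $g_U^{|U|-1}$, so $(g_U,\mathbf z)$ has density

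$$\frac{g_U^{\nu_U-1}e^{-g_U}}{\Gamma(\nu_U)}\;\times\;\Gamma(\nu_U)\prod_{c\in U}\frac{z_c^{\nu_c-1}}{\Gamma(\nu_c)}.\tag{4}$$

Hence $\mathbf z$ is Dirichlet and $E[g_U^s]=(\nu_U)_s$. Also $\mathbf z$, $g_U$ and the $g_c$ with $c\notin U$ are mutually independent.

The case where $U$ is the whole table shows that we may take $p_c=g_c/g$, with $g\equiv\sum_cg_c$ independent of $\mathbf p$. For any $U$ we then have $z_c=p_c/p_U$, while $p_U$ depends only on $g_U$ and the $g_c$ with $c\notin U$. This proves (1.1).

For (1.2), take expectations in $\prod_k g_{A_k}^{s_k}=g^{s_1+\dots+s_m}\prod_kp_{A_k}^{s_k}$, using independence on each side. An empty set contributes the same factor, 0 or 1, to both sides of (1.2). QED.

**Theorem 2.**

(2.1) $\displaystyle E[h(p_A)]=L(\alpha)\equiv\frac\alpha\nu\,\Delta_1(\alpha+1,\nu+1).$

(2.2) If $A$ and $B$ are disjoint, then

$$E[h(p_A)h(p_B)]=D(\alpha,\beta)\equiv\frac{\alpha\beta}{\nu(\nu+1)}\big\{\Delta_1(\alpha+1,\nu+2)\,\Delta_1(\beta+1,\nu+2)-\psi'(\nu+2)\big\}.$$

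(2.3) For $m=0,1,2$, $\;E[p_A^2\log^mp_A]=C_m(\alpha)$, where

$$C_0(\alpha)\equiv\frac{\alpha(\alpha+1)}{\nu(\nu+1)},\qquad C_1(\alpha)\equiv C_0(\alpha)\,\Delta_1(\alpha+2,\nu+2),$$

$$C_2(\alpha)\equiv C_0(\alpha)\big\{\Delta_1(\alpha+2,\nu+2)^2+\Delta_2(\alpha+2,\nu+2)\big\}.$$

*Proof:* By (1.2), $E[p_A^s]=(\alpha)_s/(\nu)_s$, which has logarithmic derivative $\Delta_1(\alpha+s,\nu+s)$. Its derivative at $s=1$ is (2.1). Its value and first two derivatives at $s=2$ are (2.3). For (2.2), apply $\partial_s\partial_t$ at $s=t=1$ to $E[p_A^sp_B^t]=(\alpha)_s(\beta)_t/(\nu)_{s+t}$. We may differentiate under $E$ because the differentiated integrands are uniformly bounded for $s,t\ge1/2$. QED.

The next theorem covers all the overlapping terms.

**Theorem 3.**

(3.1) If $A\subseteq B$, then

$$E[h(p_A)h(p_B)]=K(\alpha,\beta)\equiv\frac\alpha\beta\big\{C_2(\beta)+C_1(\beta)\,\Delta_1(\alpha+1,\beta+1)\big\}.$$

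(3.2) For any $A$ and $B$, put $a\equiv\nu_{A\setminus B}$, $b\equiv\nu_{B\setminus A}$ and $d\equiv\nu_{A\cup B}$. Then

$$E[h(p_A)h(p_B)]=X(a,b,d)\equiv C_2(d)F_0+C_1(d)F_1+C_0(d)F_2,$$

where

$$F_0\equiv1-\frac{a+b}{d}+\frac{ab}{d(d+1)},$$

$$F_1\equiv\sum_{r\ge1}q_r\left[\frac{(b)_r}{(d)_r}\Big(1-\frac a{d+r}\Big)+\frac{(a)_r}{(d)_r}\Big(1-\frac b{d+r}\Big)\right],$$

$$F_2\equiv\sum_{r,s\ge1}q_rq_s\frac{(a)_r(b)_s}{(d)_{r+s}}.$$

Both series converge absolutely.

*Proof:* Put $w\equiv p_{A\cup B}$, $u\equiv p_A/w$ and $v\equiv p_B/w$. Then

$$h(p_A)=w\{u\log w+h(u)\},\qquad h(p_B)=w\{v\log w+h(v)\}.$$

By (1.1), $u$ and $v$ are subset sums of a Dirichlet vector $\mathbf z$ on $A\cup B$, which has total parameter $d$ and is independent of $w$. Multiply the two expressions and apply (2.3) to $w$:

$$E[h(p_A)h(p_B)]=C_2(d)\,E[uv]+C_1(d)\,E[v\,h(u)+u\,h(v)]+C_0(d)\,E[h(u)h(v)].\tag{5}$$

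If $A\subseteq B$, then $d=\beta$, $v=1$ and $h(v)=0$. Applying (1.2) and (2.1) to $\mathbf z$ gives $E[u]=\alpha/\beta$ and $E[h(u)]=(\alpha/\beta)\Delta_1(\alpha+1,\beta+1)$. This proves (3.1).

In general, $x\equiv1-v$ and $y\equiv1-u$ are the sums of $\mathbf z$ over the *disjoint* sets $A\setminus B$ and $B\setminus A$. So (1.2) gives, for integers $r,s\ge0$,

$$\mu_{rs}\equiv E[x^ry^s]=\frac{(a)_r(b)_s}{(d)_{r+s}}.\tag{6}$$

Substitute $v=1-x$ and $u=1-y$ in Eq. (5), and expand $h$ by Eq. (3). Because $0\le x,y\le1$ and $\sum|q_r|<\infty$, we may integrate term by term, and the resulting series converge absolutely:

$$
\begin{aligned}
E[uv]&=1-\mu_{10}-\mu_{01}+\mu_{11}=F_0,\\
E[v\,h(u)+u\,h(v)]&=\sum_{r\ge1}q_r\big[(\mu_{0r}-\mu_{1r})+(\mu_{r0}-\mu_{r1})\big]=F_1,\\
E[h(u)h(v)]&=\sum_{r,s\ge1}q_rq_s\,\mu_{rs}=F_2.
\end{aligned}
$$

QED.

### 2d. BAYES ESTIMATORS FOR THE MUTUAL INFORMATION AND ITS SQUARE.

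The following is Thm. 17 of [1]. The six sums keep the names they have there.

**Theorem 4.** If $\nu_{ij}>0$ for all $ij$, then

(4.1) $\displaystyle E[M]=\sum_{ij}L(\nu_{ij})-\sum_iL(\nu_{i\cdot})-\sum_jL(\nu_{\cdot j}),$

(4.2) $\displaystyle E[M^2]=\overline{IJMN}+\overline{IM}+\overline{JN}-2\big(\overline{IJM}+\overline{IJN}-\overline{IN}\big),$

where, with $\bar\nu_{ij}\equiv\nu_{i\cdot}+\nu_{\cdot j}-\nu_{ij}$,

$$
\begin{aligned}
\overline{IJMN}&=\sum_{ij}\Big[C_2(\nu_{ij})+\sum_{kl\ne ij}D(\nu_{ij},\nu_{kl})\Big],\\
\overline{IM}&=\sum_{i}\Big[C_2(\nu_{i\cdot})+\sum_{k\ne i}D(\nu_{i\cdot},\nu_{k\cdot})\Big],\\
\overline{IJM}&=\sum_{ij}\Big[K(\nu_{ij},\nu_{i\cdot})+\sum_{k\ne i}D(\nu_{ij},\nu_{k\cdot})\Big],\\
\overline{IN}&=\sum_{ij}X(\nu_{i\cdot}-\nu_{ij},\ \nu_{\cdot j}-\nu_{ij},\ \bar\nu_{ij}).
\end{aligned}
$$

The sums $\overline{JN}$ and $\overline{IJN}$ are $\overline{IM}$ and $\overline{IJM}$ with columns in place of rows.

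*Proof:* For (4.1), apply (2.1) to Eq. (1). For (4.2), square Eq. (1). In the order shown in (4.2), the six sums collect the cell–cell, row–row, column–column, cell–row, cell–column and row–column products. Use (2.3) for a set paired with itself, (2.2) for disjoint sets, (3.1) for a cell paired with its own row or column, and (3.2) for a row paired with a column. QED.

## 3. EXTENSION TO OTHER PARAMETERS AND FUNCTIONS

### 3a. OTHER PARAMETERS.

A prior proportional to $\prod p_{ij}^{r_{ij}}$, with $r_{ij}>-1$, gives Eq. (2) with $\nu_{ij}=n_{ij}+r_{ij}+1$. Theorem 4 therefore covers all such priors. In [1], the formula for $\overline{IN}$ is stated only for integer $\nu_{ij}$.

A zero parameter conventionally means that $p_{ij}=0$ almost surely. In that case, delete the cell, together with any row or column left empty. Theorems 1–3 hold for any finite set of cells, so Thm. 4 is unchanged.

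Complex parameters with $\mathrm{Re}(\nu_{ij})>0$ are also allowed. Eq. (2) is then a complex density of total mass one, whose modulus is a constant multiple of a Dirichlet density. Eq. (4) remains valid, and independence is to be read as factorization of densities. The proofs use only that factorization, Fubini's theorem and uniform bounds, so they apply as written.

### 3b. OTHER FUNCTIONS.

The proof in [1] rests on a formula for general powers of two overlapping sums, Thm. 14a of that paper. We did not need this formula, but it follows from the same substitution. The notation is that of Thm. 3 and its proof.

**Theorem 5.** Let $\eta\equiv\eta_1+\eta_2$. If $\alpha+\eta_1$, $\beta+\eta_2$ and $d+\eta$ have positive real parts, then

$$E[p_A^{\eta_1}p_B^{\eta_2}]=\frac{(d)_\eta}{(\nu)_\eta}\sum_{r,s\ge0}\frac{(-\eta_2)_r(-\eta_1)_s}{r!\,s!}\,\frac{(a)_r(b)_s}{(d)_{r+s}}.$$

*Proof:* By Thm. 1, the left side is $E[w^\eta]\,E[(1-x)^{\eta_2}(1-y)^{\eta_1}]$, and $E[w^\eta]=(d)_\eta/(\nu)_\eta$. Expand both binomials and use Eq. (6).

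To justify termwise integration, choose $\theta_1$ with $\max(0,-\mathrm{Re}\,\eta_1)<\theta_1<\mathrm{Re}\,\alpha$. Choose $\theta_2$ likewise from $\eta_2$ and $\beta$. Then $|(-\eta_k)_r|=O((\theta_k)_r)$ for $k=1,2$, so the moduli of the terms sum to $O(u^{-\theta_1}v^{-\theta_2})$. Since $u+v\ge1$, one of $u$ and $v$ is at least $1/2$. The bound is therefore $O(u^{-\theta_1}+v^{-\theta_2})$, which is integrable by (1.2). QED.

The condition on $d+\eta$ is not stated in [1]. It is needed for $w^\eta$ to be integrable, unless $A\cup B$ is the whole table. In that case $w=1$, and both the condition and the prefactor may be dropped.

For chi-squared, $\chi^2=-1+\sum_{ij}p_{ij}^2/(p_{i\cdot}p_{\cdot j})$, take $A$ and $B$ to be row $i$ and column $j$. The factor $w$ cancels, and the $ij$ term becomes $z_{ij}^2\sum_{r,s\ge0}x^ry^s$. For $\nu_{ij}>0$, monotone convergence and (1.2) give

$$E[\chi^2]=-1+\sum_{ij}\frac{\nu_{ij}(\nu_{ij}+1)}{\bar\nu_{ij}(\bar\nu_{ij}+1)}\sum_{r,s\ge0}\frac{(\nu_{i\cdot}-\nu_{ij})_r\,(\nu_{\cdot j}-\nu_{ij})_s}{(\bar\nu_{ij}+2)_{r+s}}.\tag{7}$$

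This is Thm. 21 of [1], with the numerator $(\nu-1)(\nu-2)$ printed there corrected to $\nu_{ij}(\nu_{ij}+1)$.

The average, variance and covariance are polynomials in $\mathbf p$, so (1.2) gives all their moments as finite sums. The multiple overlap series of [1, Secs. 2f–2g] play no part in the mutual information theorem and are not rederived here.

## APPENDIX

### A. COMPARISON WITH THE PRINTED FORMULAS

In the notation of [1], $\Delta_m=\Delta\Phi^{(m)}$, $\psi'=\Phi^{(2)}$ and $q_r=Q_1(r,1)/r!$, with $Q_1(0,1)=0$. Theorem 4 then agrees term by term with Thm. 17 of [1], except at two places in $\overline{IN}$:

1. The denominators in $F_0$ are printed with $\nu$ in place of $d=\bar\nu_{ij}$.
2. The two minus signs in $F_1$ are printed as plus signs.

These are slips of substitution, since setting $\eta_1=\eta_2=1$ in Thm. 15a.3 of [1] gives exactly our (3.2). Errata for [2] are collected in [5, App. A], and we claim no priority for the corrections made here.

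The changes are necessary. Take a $2\times2$ table with no samples, so that $a=b=1$, $d=3$ and $\nu=4$. Then $C_2(3)=6/125$ and $C_1(3)=-3/25$. The first misprint raises $F_0$ by $2/15$. The second changes $F_1$ by

$$4E[y\,h(v)]=4\int_0^1v^3\log v\,dv=-\tfrac14.$$

Together they add $8(0.0064+0.03)=0.2912$ to (4.2). But $0\le M\le\log2$ and $E[M]=1/12$, so $E[M^2]<0.06$.

## REFERENCES

[1] D. R. Wolf and D. H. Wolpert, "Estimating functions of probability distributions from a finite set of samples, Part II," arXiv:comp-gas/9403002 (1994).

[2] D. H. Wolpert and D. R. Wolf, "Estimating functions of probability distributions from a finite set of samples," Phys. Rev. E 52, 6841 (1995).

[3] M. Hutter, "Distribution of mutual information," arXiv:cs/0112019 (2001).

[4] M. Hutter and M. Zaffalon, "Distribution of mutual information from complete and incomplete data," arXiv:cs/0403025 (2004).

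[5] D. H. Wolpert and S. DeDeo, "Estimating functions of distributions defined over spaces of unknown size," Entropy 15, 4668 (2013); arXiv:1311.4548.

[6] E. Lukacs, "A characterization of the gamma distribution," Ann. Math. Statist. 26, 319 (1955).

[7] R. J. Connor and J. E. Mosimann, "Concepts of independence for proportions with a generalization of the Dirichlet distribution," J. Amer. Statist. Assoc. 64, 194 (1969).

[8] B. C. Carlson, *Special Functions of Applied Mathematics*, Academic Press (1977).

[9] J. M. Dickey, J.-M. Jiang and J. B. Kadane, "Bayesian methods for multinomial sampling with missing data using multiple hypergeometric functions," research report, State University of New York at Albany (1983), NCJ 95230.
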